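\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hmargin=1.5in,vmargin=1.25in]{geometry}
\usepackage{natbib}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\mse}{MSE}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{A Parity Proof of the Optimality of Matched-Pair Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{bai2022} proved that, among stratified experiments which treat half of every stratum, the difference in means is most precise when units are sorted by the expected sum of their potential outcomes and neighbors are paired. I give a short, self-contained proof. After a summation by parts, the result follows from two facts: no two treatment indicators are positively correlated, and an odd number of units cannot be split evenly. The proof needs neither a decomposition of strata into pairs nor a rearrangement inequality.
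\end{abstract}

This paper gives a simpler proof of the main theorem of \citet[Theorem 2.1]{bai2022}. A researcher divides $2n$ units into strata, treats a random half of each, and estimates the average treatment effect (ATE) by a difference in means. The theorem says which division gives the smallest mean-squared error (MSE): rank the units by the index $E[Y(1) + Y(0) | X]$, then pair the first with the second, the third with the fourth, and so on. It holds at every sample size and allows heterogeneous treatment effects. The competing strata may have unequal sizes and need not respect the ranking.

The original proof first reduces the MSE to the variance of the imbalance in the index between the two arms. It then makes two combinatorial arguments. A count of matchings shows that each stratification is a mixture of matched-pair designs, so that some pairing is optimal. A sequence of exchanges between pairs then shows that the sorted pairing is the best one.

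I keep the reduction and remove both combinatorial arguments. The idea is to follow the running difference between the numbers of treated and control units along the ranking. Under every stratification, this difference is nonzero after an odd number of units, and its values at any two positions are nonnegatively correlated. These two observations bound the MSE from below, and the sorted pairing attains the bound. Section \ref{sec:setup} describes the setting, Section \ref{sec:optimal} contains the whole proof, and Section \ref{sec:discussion} compares it with the earlier ones.

\paragraph{Related Literature} The closest work is \citet{bai2022}, whose setting and notation I adopt. \citet{barrios2013} had shown that the sorted pairing is the best matched-pair design when treatment effects are homogeneous. \citet[Theorem 3]{zhao2024} gives another proof of Bai's theorem, which works with the blocks of the covariance matrix of the assignments and repeatedly applies a four-point exchange inequality. \citet[Theorem 3.1]{kapelner2022} and \citet[Theorem 3.3]{azriel2024} compare the sorted pairing with larger blocks of consecutively ranked units. The former paper also proves that it is minimax over bounded index vectors with a given ranking.

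The ingredients I use are familiar. The reduction in Lemma \ref{lem:mse} is known: see \citet{kallus2018}, \citet{bai2022}, \citet{azriel2024}, and \citet{cytrynbaum2026}. Nonpositive correlation of inclusion indicators is the condition of \citet{sen1953} and \citet{yates1953} in survey sampling. The parity observation is a form of the odd-set inequalities of \citet{edmonds1965}, as Remark \ref{remark:edmonds} explains. Bounding the length of a matching on the line by what must cross each gap is also a standard device; see, for example, \citet{holroyd2011}. My contribution is to apply these ideas directly to the treatment assignments, which handles all stratifications in one step. The proof does not rely on any of the cited results.

\section{Setup and Notation} \label{sec:setup}

Unit $i \in \{1, \dots, 2n\}$ has covariates $X_i$, potential outcomes $Y_i(1)$ and $Y_i(0)$, and treatment status $D_i \in \{0, 1\}$. The vectors $(Y_i(1), Y_i(0), X_i)$ are i.i.d. The potential outcomes are integrable and have finite second moments given $X_i$, so that the MSE below is finite. Write $X^{(n)} = (X_1, \dots, X_{2n})$. A stratification $\lambda = \{\lambda_1, \dots, \lambda_S\}$ is a partition of the units into strata of even sizes $n_s = |\lambda_s|$. It may be chosen after seeing $X^{(n)}$. Let $\Lambda_n$ be the set of these partitions.

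\begin{assumption} \label{as:half}
Conditional on $X^{(n)}$, the treated units in $\lambda_s$ form a uniformly distributed subset of size $n_s / 2$. These subsets are conditionally independent of one another and of the potential outcomes.
\end{assumption}

The difference-in-means estimator and the conditional ATE are
\begin{align*}
\hat \theta_n & = \frac{1}{n} \sum_{1 \leq i \leq 2n} \big ( D_i Y_i(1) - (1 - D_i) Y_i(0) \big )~, \\
\theta_n & = \frac{1}{2n} \sum_{1 \leq i \leq 2n} E[Y_i(1) - Y_i(0) | X_i]~.
\end{align*}
The problem is to minimize
\[ \mse(\lambda | X^{(n)}) = E_\lambda[(\hat \theta_n - \theta_n)^2 | X^{(n)}] \]
over $\lambda \in \Lambda_n$, where the subscript records the stratification in use.

From here on, $X^{(n)}$ is held fixed and I drop it from conditional expectations. Define the index $g_i = E[Y_i(1) + Y_i(0) | X_i]$, and relabel the units so that $g_1 \leq \dots \leq g_{2n}$, with ties broken in any way. The sorted pairing is
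\[ \lambda^g = \{\{1, 2\}, \{3, 4\}, \dots, \{2n - 1, 2n\}\}~. \]

It is convenient to code treatment by the signs $Z_i = 2 D_i - 1$. Under Assumption \ref{as:half},
\begin{equation} \label{eq:signs}
E_\lambda[Z_i] = 0~, \qquad \sum_{1 \leq i \leq 2n} Z_i = 0~, \qquad E_\lambda[Z_i Z_j] \leq 0 \text{ for } i \neq j~.
\end{equation}
The first two properties are immediate. For the third, $E_\lambda[Z_i Z_j] = 0$ if $i$ and $j$ lie in different strata. If both lie in $\lambda_s$, then by symmetry
\[ 0 = E_\lambda \Big [ Z_i \sum_{m \in \lambda_s} Z_m \Big ] = 1 + (n_s - 1) E_\lambda[Z_i Z_j]~. \]

\section{Optimal Stratification} \label{sec:optimal}

I first isolate the part of the MSE that depends on the design. Let $W_i = Y_i(1) + Y_i(0)$ and $A = \frac{1}{2n} \sum_i (Y_i(1) - Y_i(0)) - \theta_n$. Substituting $D_i = (1 + Z_i) / 2$ gives
\[ \hat \theta_n - \theta_n = A + \frac{1}{2n} \sum_i W_i Z_i~. \]
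Square both sides and take expectations. The signs have mean zero and are independent of the potential outcomes, so the cross term vanishes. Since $E[W_i W_j] = g_i g_j$ for $i \neq j$ and $Z_i^2 = 1$,
\[ E_\lambda \Big [ \Big ( \sum_i W_i Z_i \Big )^2 \Big ] = \sum_{i, j} E[W_i W_j] E_\lambda[Z_i Z_j] = \sum_i \var[W_i] + E_\lambda \Big [ \Big ( \sum_i g_i Z_i \Big )^2 \Big ]~. \]
Neither $E[A^2]$ nor $\var[W_i]$ involves $\lambda$. This proves the reduction:

\begin{lemma} \label{lem:mse}
Under Assumption \ref{as:half}, there is a constant $c$, the same for all $\lambda \in \Lambda_n$, such that
\[ \mse(\lambda | X^{(n)}) = c + \frac{V(\lambda)}{4 n^2}~, \qquad \text{where } V(\lambda) = E_\lambda \Big [ \Big ( \sum_i g_i Z_i \Big )^2 \Big ]~. \]
\end{lemma}

It remains to minimize $V$. For $1 \leq k < 2n$, define the gap $\Delta_k = g_{k + 1} - g_k \geq 0$ and the running imbalance $T_k = Z_1 + \dots + Z_k$. The signs sum to zero, so $T_k = - \sum_{j > k} Z_j$ as well. Writing $g_i = g_1 + \sum_{k < i} \Delta_k$ therefore gives $\sum_i g_i Z_i = - \sum_k \Delta_k T_k$, and hence
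\begin{equation} \label{eq:parts}
V(\lambda) = \sum_{1 \leq k, l < 2n} \Delta_k \Delta_l \, E_\lambda[T_k T_l]~.
\end{equation}
Every term of this sum is nonnegative, because for $k \leq l$, \eqref{eq:signs} implies
\begin{equation} \label{eq:positive}
E_\lambda[T_k T_l] = - \sum_{i \leq k} \sum_{j > l} E_\lambda[Z_i Z_j] \geq 0~.
\end{equation}
Keep only the terms in which $k = l$ is odd. A sum of an odd number of signs is an odd integer, so $T_k^2 \geq 1$ in each of them, and
\begin{equation} \label{eq:bound}
V(\lambda) \geq \sum_{k \text{ odd}} \Delta_k^2~.
\end{equation}
Under $\lambda^g$, $T_k = 0$ for even $k$, while the $T_k = Z_k$ for odd $k$ are independent signs with mean zero. By \eqref{eq:parts}, $\lambda^g$ attains equality in \eqref{eq:bound}. Together with Lemma \ref{lem:mse}, this completes the proof of the theorem:

\begin{theorem}[\citealp{bai2022}] \label{thm:main}
Under Assumption \ref{as:half}, for every $n \geq 1$ and every $\lambda \in \Lambda_n$,
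\[ \mse(\lambda^g | X^{(n)}) \leq \mse(\lambda | X^{(n)})~. \]
\end{theorem}

To illustrate, take four units. The matrices $(E_\lambda[T_k T_l])_{1 \leq k, l \leq 3}$ of the four stratifications are
\[
\underset{\{1, 2\}, \{3, 4\}}{\begin{pmatrix} 1 & 0 & 0 \\ 0 & 0 & 0 \\ 0 & 0 & 1 \end{pmatrix}}~, \quad
\underset{\{1, 3\}, \{2, 4\}}{\begin{pmatrix} 1 & 1 & 0 \\ 1 & 2 & 1 \\ 0 & 1 & 1 \end{pmatrix}}~, \quad
\underset{\{1, 4\}, \{2, 3\}}{\begin{pmatrix} 1 & 1 & 1 \\ 1 & 2 & 1 \\ 1 & 1 & 1 \end{pmatrix}}~, \quad
\underset{\{1, 2, 3, 4\}}{\frac{1}{3} \begin{pmatrix} 3 & 2 & 1 \\ 2 & 4 & 2 \\ 1 & 2 & 3 \end{pmatrix}}~.
\]
The sorted pairing minimizes every entry at once. The proof shows that the same is true for any $n$.

\begin{remark}
Replacing $\theta_n$ by the population ATE changes only $A$, and hence only $c$, so the theorem holds for that parameter too. If the outcomes have finite variances, averaging over $X^{(n)}$ gives the same comparison of unconditional MSEs. If $X_i$ is scalar and $g_i$ is a monotonic function of it, then sorting by $X_i$, in one direction or the other, also sorts by $g_i$. Pairing neighbors in $X_i$ is then optimal, which is Theorem 2.2 of \citet{bai2022}.
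\end{remark}

\begin{remark} \label{remark:unique}
Keeping the even diagonal terms of \eqref{eq:parts} as well gives
\[ \mse(\lambda | X^{(n)}) - \mse(\lambda^g | X^{(n)}) \geq \frac{1}{4 n^2} \sum_{k \text{ even}} \Delta_k^2 \, E_\lambda[T_k^2]~. \]
If the $g_i$ are distinct, an optimal $\lambda$ must thus have $T_k = 0$ almost surely for every even $k$, so that $E_\lambda[Z_{2r - 1} Z_{2r}] = -1$ for $1 \leq r \leq n$. By the calculation following \eqref{eq:signs}, each $\{2r - 1, 2r\}$ is then a stratum. In this case $\lambda^g$ is the only optimal stratification.
\end{remark}

\begin{remark} \label{remark:general}
Lemma \ref{lem:mse} and the bound \eqref{eq:bound} use only \eqref{eq:signs} and the conditional independence of treatment and potential outcomes. The sorted pairing is therefore optimal among all assignment schemes with these properties, stratified or not. The restriction on correlations cannot be dropped. If $(g_1, g_2, g_3, g_4) = (0, 1, 2, 3)$, then choosing between the sign vectors $\pm (1, -1, -1, 1)$ by a fair coin gives $V = 0$, whereas $V(\lambda^g) = 2$.
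\end{remark}

\begin{remark} \label{remark:edmonds}
\citet{edmonds1965} showed that symmetric weights $(w_{ij})_{i \neq j}$ are a convex combination of indicator vectors of pairings if and only if $w_{ij} \geq 0$, $\sum_{j \neq i} w_{ij} = 1$ for each $i$, and $\sum_{i \in U, j \notin U} w_{ij} \geq 1$ for each set $U$ of odd size. Under \eqref{eq:signs}, the weights $w_{ij} = - E[Z_i Z_j]$ meet these conditions, since the last sum equals $E[(\sum_{i \in U} Z_i)^2]$. Remark \ref{remark:general} could thus also be obtained by combining the theorems of Edmonds and Bai. The proof above avoids that characterization. It uses the odd-set inequalities only for the $n$ sets $\{1, \dots, k\}$ with $k$ odd, and gets them from $T_k^2 \geq 1$.
\end{remark}

\section{Discussion} \label{sec:discussion}

After the reduction in Lemma \ref{lem:mse}, which the earlier proofs also need, the argument consists of \eqref{eq:parts}--\eqref{eq:bound}. These three displays replace the mixture representation of \citet[Lemma 2.2]{bai2022}, the rearrangement inequality in Lemma B.1 of that paper, and the averaging step that joins them. They also make the exchange argument of \citet{zhao2024} unnecessary. The competing design is never split, rematched, or otherwise modified, so no counting, induction, or case analysis on orderings is required. The only facts used about its assignment distribution are the three in \eqref{eq:signs}.

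The parity step is specific to a treated fraction of one half, which is the setting of Bai's main theorem. I do not revisit the supplementary results of that paper for other fractions, or its asymptotic theory.

\end{document}
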